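# Staircase Models for Cross-Covariance: Sparse Hidden-Variable DAGs Without Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden common cause of two blocks of Gaussian variables restricts their cross-covariance and nothing else, provided that errors within a block may be correlated. This can fail when there are several independent hidden variables, each affecting only some of the observed ones. We determine all the graphs of this kind for which it holds. They are those covariance equivalent to a *staircase*, in which the sets of children of the hidden variables increase in one block and decrease in the other. A staircase model is described exactly by rank bounds on submatrices of the cross-covariance. Every other graph imposes inequality constraints, and these exclude distributions with arbitrarily small canonical correlations. A deterministic polynomial-time procedure decides which case occurs. We also determine when the equivalences between single latent, paired latent and regression models survive the deletion of edges.

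## 1 INTRODUCTION

Many studies record two batteries of measurements, $\mathbf X$ and $\mathbf Y$, on the same subjects, and ask only how the batteries are related. For instance, $\mathbf X$ may describe prenatal exposure to alcohol and $\mathbf Y$ the child's later test scores. A model for such a study ought to leave the covariances inside each battery alone. Otherwise it can be rejected for reasons unrelated to the question asked.

Wegelin and Richardson [14] showed that a model with one hidden common cause and unrestricted within-block errors meets this requirement. It yields every covariance matrix whose cross-covariance has rank at most one. They deduced that a single latent variable, a pair of correlated latent variables, and a latent variable mediating a regression are indistinguishable. Wegelin, Packer and Richardson [13] extended the characterization to higher rank, with no restrictions on the loadings.

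A substantive theory usually does restrict the loadings. One mechanism may link early exposure to all the tests, while another links all exposures to the memory tests alone. Such a theory deletes edges from the path diagram. Which edges can be deleted if the model is still to concern only the cross-covariance?

We answer this question for any number of independent hidden variables and any pattern of edges from them to the observed variables. Up to covariance equivalence the only admissible patterns are staircases. Showing that staircases are admissible takes a Gram–Schmidt argument. Most of the work lies in the converse, because a general pattern may have redundant hidden variables and equality constraints that are not rank constraints. The proof also gives an algorithm that recognizes the admissible patterns and lists their constraints.

The closest result on restricted loadings is due to Drton and Yu [6], who build on Agler et al. [1]. They attach a hidden variable to every face of a simplicial complex. They show that all covariance matrices with the implied zeros arise exactly when the complex is the clique complex of a chordal graph. Their models are convex, and vanishing covariances are the only equality constraints. Ours generally have neither property. For unrestricted loadings see also Browne [4] and Bach and Jordan [2]. For dimensions and equations of sparse factor models see Drton et al. [5], and for another use of matrix Schubert varieties in Gaussian models see Fink, Rajchgot and Sullivant [7].

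## 2 MODELS

The blocks contain $p$ and $q$ variables, and $[p]=\{1,\dots,p\}$. A **rectangle** is a set $Q=I\times J\subseteq[p]\times[q]$, and $C_Q$ is the corresponding submatrix of a $p\times q$ matrix $C$. All matrices are real.

### 2.1 CONSTRAINT MODELS

For a set $\mathcal C$ of $p\times q$ matrices, the **constraint model** $\mathcal K(\mathcal C)$ consists of all positive semidefinite matrices

$$\Sigma=\begin{bmatrix}\Sigma_{XX}&\Sigma_{XY}\\ \Sigma_{YX}&\Sigma_{YY}\end{bmatrix}\qquad\text{with }\Sigma_{XY}\in\mathcal C .$$

### 2.2 SPARSE SINGLE LATENT MODELS

A **factor** is a nonempty rectangle, and a **pattern** $\mathcal F$ is a list of factors $I_k\times J_k$, $k=1,\dots,m$, with repetitions allowed. Its DAG has hidden variables $\eta_1,\dots,\eta_m$, with edges $\eta_k\to X_i$ for $i\in I_k$ and $\eta_k\to Y_j$ for $j\in J_k$. The equations are

$$\mathbf x=A\eta+\epsilon,\qquad \mathbf y=B\eta+\zeta .$$

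The vectors $\eta,\epsilon,\zeta$ are independent and Gaussian, $\eta$ has identity covariance, and the covariances of $\epsilon$ and $\zeta$ are unrestricted. The loading matrices must **conform** to $\mathcal F$: their $k$th columns $a_k$ and $b_k$ are supported in $I_k$ and $J_k$.

The **single latent model** $\mathcal M(\mathcal F)$ is therefore the set of $\Sigma$ for which some conforming pair satisfies

$$\Sigma_{XY}=AB^T,\qquad \Sigma_{XX}\succeq AA^T,\qquad \Sigma_{YY}\succeq BB^T. \tag{1}$$

This set is closed, since $\Sigma$ bounds $A$ and $B$. Writing $+$ for concatenation of patterns, we have $\mathcal M(\mathcal F+\mathcal G)=\mathcal M(\mathcal F)+\mathcal M(\mathcal G)$. Two patterns are **covariance equivalent** if their models are equal.

Let $\mathcal C(\mathcal F)$ be the set of conforming products $AB^T$. Let $r_{\mathcal F}(Q)$ be the largest rank of $C_Q$ for $C\in\mathcal C(\mathcal F)$. A product is **generic** if it attains this rank for every $Q$. The pairs with generic product are dense among the conforming pairs.

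Let $n_{\mathcal F}(Q)$ be the number of factors meeting $Q$. By the Cauchy–Binet formula, $r_{\mathcal F}(Q)$ is the largest number of vertex-disjoint paths $X_i\leftarrow\eta_k\to Y_j$ with $(i,j)\in Q$. It can thus be computed by maximum flow, and Menger's theorem gives

$$r_{\mathcal F}(I\times J)=\min_{I'\subseteq I,\;J'\subseteq J}\big\{|I\setminus I'|+|J\setminus J'|+n_{\mathcal F}(I'\times J')\big\}. \tag{2}$$

This is a special case of trek separation (Sullivant, Talaska and Draisma [12]).

### 2.3 STAIRCASE MODELS

A pattern is a **staircase** if its factors can be ordered so that

$$I_1\subseteq I_2\subseteq\dots\subseteq I_m,\qquad J_1\supseteq J_2\supseteq\dots\supseteq J_m .$$

For $m=3$ the loadings have the following form, where rows may be repeated or omitted and zero rows may be added:

$$A=\begin{bmatrix}*&*&*\\0&*&*\\0&0&*\end{bmatrix},\qquad B=\begin{bmatrix}*&*&*\\ *&*&0\\ *&0&0\end{bmatrix}.$$

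Put $I_0=J_{m+1}=\emptyset$. The **windows** of the staircase are the rectangles

$$W(s,t)=I_{s-1}^c\times J_{t+1}^c,\qquad 1\le s\le t+1\le m+1 .$$

The **length** of $W(s,t)$ is $t-s+1$. Only the factors $s,\dots,t$ can meet this window, so every conforming product satisfies

$$\operatorname{rank}C_W\le\operatorname{length}(W)\quad\text{for all windows }W. \tag{3}$$

The empty pattern is a staircase. Its one window is $[p]\times[q]$, of length zero.

### 2.4 COMPARING THE MODEL SPACES

By (1), $\mathcal M(\mathcal F)\subseteq\mathcal K(\mathcal C(\mathcal F))$. We call $\mathcal F$ **neutral** if equality holds. A neutral pattern asks nothing of the within-block covariances except that $\Sigma$ be a covariance matrix. Our main result identifies these patterns.

**Theorem 1** *For any pattern $\mathcal F$ the following are equivalent.*

*(a) $\mathcal F$ is neutral.*

*(b) $\mathcal M(\mathcal F)$ is the set of positive semidefinite solutions of a system of polynomial equations.*

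*(c) For some $\tau\in(0,1)$, $\mathcal M(\mathcal F)$ contains every positive definite member of $\mathcal K(\mathcal C(\mathcal F))$ whose canonical correlations are all at most $\tau$.*

*(d) $\mathcal F$ is covariance equivalent to a staircase.*

*When these hold, $\mathcal M(\mathcal F)$ is the constraint model defined by the bounds (3) of the staircase. A deterministic algorithm, polynomial in $p+q+m$, decides whether they hold and, if so, finds an equivalent staircase with at most $m$ factors.*

### 2.5 PROOF OF THE MAIN RESULT

The lemmas cited here are proved in Section 4. Lemma 4 says that a staircase model is the constraint model defined by (3), so (d) implies (b). For fixed $A$ and $B$, the pairs $(\Sigma_{XX},\Sigma_{YY})$ allowed by (1) contain an open set. A polynomial vanishing on $\mathcal M(\mathcal F)$ therefore vanishes on $\mathcal K(\mathcal C(\mathcal F))$, so (b) implies (a). Clearly (a) implies (c).

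It remains to give a polynomial-time procedure that accepts only after finding an equivalent staircase, and that accepts whenever (c) holds.

**Exchanging one factor for another.** Say that a factor $I\times J$ **fits** a matrix $C$ if

$$\operatorname{rank}C_{I^c\times[q]}+\operatorname{rank}C_{[p]\times J^c}<\operatorname{rank}C. \tag{4}$$

Let $\mathcal G$ be a sublist of $\mathcal F$ that is a staircase, and call the other factors of $\mathcal F$ **spare**. A window $W$ of $\mathcal G$ is **violated** if $r_{\mathcal F}(W)$ exceeds its length.

Fix a window $W=W(s,t)$, of length $d-1$, such that no shorter window is violated. Let $\mathcal G_W$ consist of the factors $s,\dots,t$ of $\mathcal G$. Call a matrix $C$ **concentrated** if $\operatorname{rank}C=\operatorname{rank}C_W=d$.

Call a factor $F$, not necessarily in $\mathcal F$, **useful** if $r_{\mathcal G_W+F}(W)=d$. The generic members of $\mathcal C(\mathcal G_W+F)$ are then concentrated. For useful $F$, write $F\rightsquigarrow E$ if the factor $E$ fits those generic members. This relation can be tested by maximum flow.

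Suppose that $F\rightsquigarrow E$, that $\mathcal C(\mathcal G_W+F)\subseteq\mathcal C(\mathcal F)$, and that $E$ is contained in a spare factor. Then

$$\mathcal M(\mathcal G_W+F)\subseteq\mathcal M(\mathcal G_W+E). \tag{5}$$

Indeed, Lemma 5 gives this inclusion for the matrices with generic cross-covariance and zero errors. Taking limits and adding errors gives the rest. By (5), $r_{\mathcal G_W+F}\le r_{\mathcal G_W+E}$. Under the same assumptions, therefore, $E$ is useful and

$$E\rightsquigarrow E'\quad\text{implies}\quad F\rightsquigarrow E'. \tag{6}$$

In particular $\rightsquigarrow$ is transitive on the useful spare factors. If there are any, one of them is **terminal**, meaning that $F\rightsquigarrow E$ implies $E\rightsquigarrow F$ for every spare $E$. Any member of a sink strongly connected component of the relation will do.

**The procedure.** Start with $\mathcal G$ empty and repeat the following steps.

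1. If $\mathcal G$ is not a staircase, reject. If none of its windows is violated, accept. Otherwise let $W$ be a shortest violated window.
2. If no spare factor is useful, reject. Otherwise choose a terminal one, $F$.
3. Look for a factor $F^+$, obtained by adding one edge to $F$, such that $F^+\rightsquigarrow F$ and such that replacing $F$ by $F^+$ in $\mathcal F$ violates no window shorter than $W$. If there is one, make the replacement. Otherwise put $F$ into $\mathcal G$.

Each completed round adds an edge or lengthens $\mathcal G$, so there are at most $m(p+q+1)$ of them. Each needs $O(m^2(p+q))$ maximum-flow computations.

**Acceptance implies (d).** Apply (5), within the enlarged pattern, to $F^+\rightsquigarrow F$. It shows that a replacement in step 3 does not change $\mathcal M(\mathcal F)$. On acceptance every member of $\mathcal C(\mathcal F)$ satisfies the window bounds of $\mathcal G$. Lemma 4 then gives

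$$\mathcal M(\mathcal F)\subseteq\mathcal K(\mathcal C(\mathcal G))=\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal F).$$

**Condition (c) implies acceptance.** Condition (c) depends only on the set $\mathcal M(\mathcal F)$, so it holds throughout the run. By Lemma 7, a concentrated $C\in\mathcal C(\mathcal F)$ is fitted by at least $d$ factors of $\mathcal F$. Each of them meets $W$, since otherwise one term on the left of (4) would equal $d$. At most $d-1$ factors of $\mathcal G$ meet $W$. Hence

$$\text{every concentrated }C\in\mathcal C(\mathcal F)\text{ is fitted by a spare factor.} \tag{7}$$

Since $W$ is violated, it supports $d$ disjoint paths. Put unit loadings on these paths, and set all other loadings and all errors to zero. The resulting $\Sigma$ has rank $d$ and a concentrated cross-covariance. By (7) and Lemma 5 it lies in $\mathcal M(\mathcal G_W+E)$ for a spare $E$, which must be useful. So step 2 never rejects.

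Call a factor of $\mathcal F$ **saturated** if adding any edge to it enlarges $\mathcal C(\mathcal F)$. We claim that only saturated factors enter $\mathcal G$. Suppose that the factor $F$ chosen in step 2 has a one-edge extension $F^+$ that leaves $\mathcal C(\mathcal F)$ unchanged. This extension violates no shorter window. By (7), $F^+\rightsquigarrow E$ for some spare $E$. Since $F$ is useful and $F\subseteq F^+$, also $F\rightsquigarrow E$. As $F$ is terminal, $E\rightsquigarrow F$, and (6) gives $F^+\rightsquigarrow F$. Step 3 therefore makes a replacement, which proves the claim.

A saturated factor remains saturated when other factors grow without changing $\mathcal C(\mathcal F)$. By Lemma 10, $\mathcal F$ can be enlarged to a staircase without changing $\mathcal C(\mathcal F)$. This enlargement cannot alter a saturated factor, so $\mathcal G$ is a sublist of a staircase. Thus step 1 never rejects, and the procedure accepts. □

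### 2.6 EXAMPLES

Let $p=q=2$, with factors $\{1\}\times\{1\}$ and $\{2\}\times\{2\}$. If $\Sigma_{XY}$ is the identity, (1) and the Cauchy–Schwarz inequality give

$$\operatorname{Var}(X_1-X_2)\,\operatorname{Var}(Y_1+Y_2)\ge4. \tag{8}$$

The two linear combinations are uncorrelated, and the constraint model allows this product to be arbitrarily small. This is the four-cycle obstruction analyzed in [6].

Next take a general factor $[2]\times[2]$ and a specific factor $\{1\}\times\{1\}$. Now $\mathcal C(\mathcal F)$ is dense among the $2\times2$ matrices, so there are no equality constraints. Yet the correlations $\rho_{ij}=\operatorname{Cor}(X_i,Y_j)$ must satisfy

$$|\rho_{12}\,\rho_{21}|\le|\rho_{22}| .$$

This is because, in standard units, $\rho_{12}\rho_{21}$ equals $\rho_{22}$ times the general factor's loadings on $X_1$ and $Y_1$. Adding an edge from the specific factor to $Y_2$ produces a staircase, whose model contains every $4\times4$ covariance matrix.

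Finally let $p=q=6$, with five hidden variables joined to every observed variable except as follows.

| Hidden variable | Missing children |
|---|---|
| $\eta_1,\eta_2$ | $X_5,X_6$ |
| $\eta_3$ | none |
| $\eta_4$ | $Y_5,Y_6$ |
| $\eta_5$ | $X_1,Y_1,Y_5,Y_6$ |

This is not a staircase, since $I_1$ and $I_5$ are incomparable. Take $\mathcal G$ to be the first four factors and $W=W(1,4)$, so that $d=5$. For the fifth factor the left side of (4) is at most $1+3$. Restoring its edges to $X_1$ and $Y_1$ violates no shorter window, so by (5) it does not change the model. The result is a staircase. The original model therefore consists of exactly the covariance matrices whose cross-covariance $C$ satisfies $\det C=0$ and $c_{55}c_{66}=c_{56}c_{65}$.

### 2.7 DISCUSSION

The last example depends on there being few variables of certain types. When each type has many indicators, neutrality can be read directly from the diagram.

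**Corollary 2** *Suppose that each observed variable has the same parents as at least $m-1$ others in its block. Then $\mathcal F$ is neutral if and only if it is itself a staircase.*

To see this, let $i\notin I_k$ and $j\in J_k$. Let $Q$ be the product of the classes of variables having the same parents as $X_i$ and as $Y_j$. Every factor contains $Q$ or misses it, so $r_{\mathcal F}(Q)=n_{\mathcal F}(Q)\le m-1$. The edge $\eta_k\to X_i$ would supply one more disjoint path. The same argument applies to edges into $\mathbf Y$. Thus every factor is saturated, and the corollary follows from Lemmas 4 and 10.

One might hope that inequality constraints matter only when the blocks are strongly dependent. Condition (c) shows that this is never so. A pattern that is not neutral excludes positive definite matrices with an admissible cross-covariance and arbitrarily small canonical correlations.

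The classification does not depend on allowing singular errors. If $\Sigma$ is a positive definite member of a neutral model, so is $\Sigma-\delta\mathbf I$ for small $\delta>0$. Hence $\Sigma$ has a parameterization with nonsingular errors.

It does depend on the independence of the hidden variables, as the next section shows. We have not classified DAGs with arbitrary edges among the hidden variables.

## 3 RELATED EQUIVALENCE RESULTS

Two other path diagrams of [14] have sparse versions. In both, $A$ and $B$ conform to $\mathcal F$.

In the **paired latent model**, $\mathbf x=A\xi+\epsilon$ and $\mathbf y=B\omega+\zeta$, where $(\xi,\omega)$, $\epsilon$ and $\zeta$ are independent. We require $\operatorname{Cov}(\xi_k,\omega_l)=0$ for $k\ne l$. The covariances within $\xi$, $\omega$, $\epsilon$ and $\zeta$ are unrestricted.

In the **regression model**, $\eta=A^T\mathbf x+\nu$ and $\mathbf y=B\eta+\zeta$, where $\mathbf x$, $\zeta$ and the components of $\nu$ are independent. The covariances of $\mathbf x$ and $\zeta$ are unrestricted.

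Let $\mathcal N_s$, $\mathcal N_p$ and $\mathcal N_r$ be the sets of positive definite matrices induced by the single latent, paired latent and regression models. For one factor with no missing edges they coincide [14].

**Theorem 3** *For every pattern $\mathcal F$:*

*(i) $\mathcal N_p$ is the set of positive definite members of $\mathcal K(\mathcal C(\mathcal F))$.*

*(ii) $\mathcal N_s=\mathcal N_p$ if and only if $\mathcal F$ is covariance equivalent to a staircase.*

*(iii) $\mathcal N_s=\mathcal N_r$ if and only if $\mathcal F$ is covariance equivalent to a staircase in which every $I_k=[p]$.*

Outside the staircase class, then, data can count against single hidden variables and in favor of paired ones, although the two models have the same equality constraints.

### 3.1 PROOF OF THEOREM 3

A diagonal $\operatorname{Cov}(\xi,\omega)$ can be absorbed into $A$, so the paired model has its cross-covariance in $\mathcal C(\mathcal F)$. Conversely let $\Sigma\succ0$, with $\Sigma_{XY}=C=AB^T$ for a conforming pair. Put

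$$P=(A^T\Sigma_{XX}^{-1}A+\delta\mathbf I)^{-1}.$$

Then $APA^T\preceq\Sigma_{XX}$, and for small $\delta>0$

$$BP^{-1}B^T=C^T\Sigma_{XX}^{-1}C+\delta BB^T\preceq\Sigma_{YY}.$$

Take $\operatorname{Var}(\xi)=P$ and $\omega=P^{-1}\xi$, and assign the remaining covariance to the errors. This proves (i), and (ii) follows from Theorem 1.

For (iii), note that $\mathcal N_r=\{\Sigma\succ0:\Sigma_{XX}^{-1}\Sigma_{XY}\in\mathcal C(\mathcal F)\}$. So $\mathcal N_r=\mathcal N_p$ whenever $\mathcal C(\mathcal F)$ is stable under left multiplication by positive definite matrices. Together with (ii), this proves sufficiency.

Suppose now that $\mathcal N_s=\mathcal N_r$. Given $C\in\mathcal C(\mathcal F)$ and $S\succ0$, a large multiple of $S^{-1}$ can serve as $\Sigma_{XX}$ in (1). Since $\mathcal C(\mathcal F)$ is a cone, it follows that $SC\in\mathcal C(\mathcal F)$. Thus $\mathcal N_s=\mathcal N_r=\mathcal N_p$, and by (ii) we may assume that $\mathcal F$ is a staircase.

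The set $\mathcal C(\mathcal F)$ is then algebraic. Its stability therefore extends from positive definite to all symmetric matrices, which include the row transpositions. Consequently a bound $\operatorname{rank}C_{I\times J}\le\ell$ with $\ell<|I|$ forces $\operatorname{rank}C_{[p]\times J}\le\ell$, while a bound with $\ell\ge|I|$ is vacuous. So $\mathcal C(\mathcal F)$ is defined by

$$\operatorname{rank}C_{[p]\times J_{t+1}^c}\le\ell_t,\qquad \ell_t=r_{\mathcal F}([p]\times J_{t+1}^c),\quad t=0,\dots,m .$$

By Lemma 4 the same bounds define the staircase with $\ell_t-\ell_{t-1}$ copies of $[p]\times J_t$ for $t=1,\dots,m$. □

## 4 APPENDIX

Fix a numbering of the variables in each block. A **quadrant** is a rectangle $Q(s,t)=\{s,\dots,p\}\times\{t,\dots,q\}$. The **orbit** of $C$ is the set of matrices $LCR^T$ with $L$ and $R$ invertible and upper triangular.

We use the following standard consequence of Gaussian elimination (Fulton [8]; Miller and Sturmfels [10], Chapter 15). Each orbit contains exactly one partial permutation matrix, that is, a zero-one matrix with at most one $1$ in each row and column. Two matrices share an orbit if and only if their ranks agree on every quadrant.

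### 4.1 CONSTRUCTING PARAMETERS

**Lemma 4** *For a staircase $\mathcal S$, the set $\mathcal C(\mathcal S)$ consists of all matrices satisfying (3), and $\mathcal M(\mathcal S)=\mathcal K(\mathcal C(\mathcal S))$.*

*Proof.* Number the variables so that all $I_k$ and $J_k$ are initial segments. Then the windows are quadrants and $\mathcal C(\mathcal S)$ is a union of orbits. So for the first claim it suffices to treat a partial permutation matrix satisfying (3).

The factors containing a given cell form an interval of indices. If that interval is empty, the cell lies in a window of length zero and holds a $0$. The $1$'s whose intervals lie within $\{s,\dots,t\}$ belong to $W(s,t)$, so there are at most $t-s+1$ of them. By Hall's theorem the $1$'s can be assigned to distinct factors containing them. This gives a conforming factorization.

Now let $\Sigma\in\mathcal K(\mathcal C(\mathcal S))$, with $\Sigma_{XY}=C=AB^T$ for a conforming pair. Since $\mathcal M(\mathcal S)$ is closed, we may assume $\Sigma\succ0$. Apply Gram–Schmidt to the columns of $\tilde A=\Sigma_{XX}^{-1/2}A$, recording a zero column at each dependence, and call the result $V$. Then $T=V^T\tilde A$ is upper triangular and $\tilde A=VT$. Put

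$$A'=\Sigma_{XX}^{1/2}V,\qquad B'=BT^T=C^T\Sigma_{XX}^{-1/2}V .$$

Column $k$ of $A'$ is a combination of $a_1,\dots,a_k$, and column $k$ of $B'$ is a combination of $b_k,\dots,b_m$. So the new pair conforms, and $A'B'^T=C$. Since $VV^T$ is an orthogonal projection,

$$A'A'^T\preceq\Sigma_{XX},\qquad B'B'^T\preceq C^T\Sigma_{XX}^{-1}C\preceq\Sigma_{YY}.\qquad\square$$

The next proof begins by choosing a direction orthogonal to the rows on which zeros are required. Rubio-Ramírez, Waggoner and Zha [11] use this device to impose zero restrictions by rotation.

**Lemma 5** *Let $\mathcal G$ be a staircase that is a sublist of $\mathcal F$. Let $W$ be a window of length $d-1$, with no shorter window violated. Let $\Sigma\succeq0$ have rank $d$, and let $C=\Sigma_{XY}\in\mathcal C(\mathcal F)$ be concentrated. If a factor $E$ fits $C$ and is contained in a spare factor, then $\Sigma\in\mathcal M(\mathcal G_W+E)$.*

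*Proof.* Write

$$\Sigma=\begin{bmatrix}A_0\\B_0\end{bmatrix}\begin{bmatrix}A_0\\B_0\end{bmatrix}^T$$

with $d$ columns, and let $E=I\times J$. Both $A_0$ and $B_0$ have rank $d$. By (4), some unit vector $z\in\mathbb R^d$ is orthogonal to the rows of $A_0$ outside $I$ and to the rows of $B_0$ outside $J$. Then $a=A_0z$ and $b=B_0z$ conform to $E$. Removing their contribution from $\Sigma$ leaves a positive semidefinite $\Sigma'$ of rank $d-1$, with cross-covariance $C'=C-ab^T$.

We check that $C'$ satisfies the window bounds of $\mathcal G$. For windows of length at least $d-1$ this is automatic. Let $W'$ be a shorter window, and let a superscript $\circ$ denote setting all entries outside $W'$ to zero.

The matrix $C^\circ$ lies in $\mathcal C(\mathcal F)$, so it satisfies the bounds of length below $d-1$. Its rank is therefore below $d-1$, and it satisfies the other bounds too. By Lemma 4, $C^\circ\in\mathcal C(\mathcal G)$. Hence

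$$(C')^\circ=C^\circ-(ab^T)^\circ\in\mathcal C(\mathcal G+E)\subseteq\mathcal C(\mathcal F).$$

Since $W'$ is not violated, $C'$ satisfies its bound.

Lemma 4 now gives $\Sigma'\in\mathcal M(\mathcal G)$. By (1), the loading vectors in such a representation lie in the column spaces of $A_0$ and $B_0$. Because $C_W$ has rank $d$, no nonzero vector in the first space vanishes on the rows of $W$, and none in the second vanishes on its columns. So a factor with both loading vectors nonzero meets $W$ and belongs to $\mathcal G_W$. The other factors can be absorbed into the errors. □

### 4.2 CONSEQUENCES OF CONDITION (c)

From here on, $\mathcal F$ satisfies condition (c) of Theorem 1.

**Lemma 6** *The set $\mathcal C(\mathcal F)$ is closed. If $C=A_0B_0^T$ is any factorization of one of its members, there is a conforming pair with*

$$AB^T=C,\qquad \tau AA^T\preceq A_0A_0^T,\qquad \tau BB^T\preceq B_0B_0^T .$$

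*Proof.* Take $\Sigma_{XY}=C$, $\Sigma_{XX}=\tau^{-1}A_0A_0^T+\delta\mathbf I$ and $\Sigma_{YY}=\tau^{-1}B_0B_0^T+\delta\mathbf I$, with $\delta>0$. By Cauchy–Schwarz, $\Sigma$ is positive definite with canonical correlations at most $\tau$. So it lies in $\mathcal M(\mathcal F)$. Letting $\delta\downarrow0$ gives the required pair.

The choice $A_0=C$, $B_0=\mathbf I$ shows that a bounded sequence in $\mathcal C(\mathcal F)$ has bounded conforming factorizations. Closedness follows by compactness. □

**Lemma 7** *If $C\in\mathcal C(\mathcal F)$ has rank $d$, at least $d$ factors of $\mathcal F$ fit $C$.*

*Proof.* Write $C=A_0B_0^T$ with $d$ columns. Let $U_k$ be the space of $x\in\mathbb R^d$ with $A_0x$ supported in $I_k$. Define $V_k$ likewise from $B_0$ and $J_k$. If their dimensions are $u_k$ and $v_k$, then factor $k$ fits $C$ exactly when $u_k+v_k>d$.

Replace $(A_0,B_0)$ by $(A_0G,B_0G^{-T})$ for a generic invertible $G$. Then, for every $k$, vectors in $U_k$ are determined by their first $u_k$ coordinates, and vectors in $V_k$ by their last $v_k$ coordinates.

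Let $\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^d)$ and apply Lemma 6 to $C=(A_0\Delta^{-1})(B_0\Delta)^T$. The conforming pair has the form $A=A_0\Delta^{-1}\Phi$, $B=B_0\Delta\Psi$, where $\Phi\Psi^T=\mathbf I$ and both $\Phi$ and $\Psi$ have operator norm at most $\tau^{-1/2}$. Their columns satisfy $\phi_k\in\Delta U_k$ and $\psi_k\in\Delta^{-1}V_k$.

For $h>u_k$, coordinate $h$ of $\phi_k$ is a fixed linear combination of the numbers $\delta^{h-g}(\phi_k)_g$ with $g\le u_k$. It therefore tends to zero with $\delta$. Similarly the first $d-v_k$ coordinates of $\psi_k$ tend to zero.

Pass to a convergent subsequence. In the limit $\sum_k\phi_k\psi_k^T=\mathbf I$, and every term with $u_k+v_k\le d$ is strictly upper triangular. The remaining terms sum to a triangular matrix with unit diagonal, so there are at least $d$ of them. □

For a set $H$ of matrices, let $Z(H)$ be its real Zariski closure. The next proof applies the obstruction (8) to linear combinations of $\mathbf Y$ read off from the gradients of the constraints.

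**Lemma 8** *Let $H\subseteq\mathcal C(\mathcal F)$ have a prime vanishing ideal $\mathfrak p$. Suppose that, for each $f\in\mathfrak p$, every conforming pair with $AB^T\in H$ is a critical point of $f(AB^T)$ as a function of the free loadings. Then, for some numbering of the variables, $Z(H)$ is a union of orbits.*

*Proof.* Let $D_{ii'}=\sum_jc_{i'j}\,\partial/\partial c_{ij}$ be the derivative along the operation that adds row $i'$ to row $i$. Fix $f,g\in\mathfrak p$ and $C\in H$. Let $v$ be row $i$ of $\nabla f(C)$ and $v'$ be row $i'$ of $\nabla g(C)$, both written as columns.

Consider any conforming factorization of $C$. By hypothesis $v^Tb_k=0$ when $i\in I_k$, and otherwise $a_{ik}=0$. The same holds for $i'$ and $v'$. So for every $k$,

$$a_{ik}\,v^Tb_k=0,\qquad a_{i'k}\,v'^Tb_k=0. \tag{9}$$

Summing over $k$ shows that $D_{ii}f(C)=0$. Thus $D_{ii}\mathfrak p\subseteq\mathfrak p$.

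Let $i\ne i'$. Suppose that $D_{ii'}f(C)=e_{i'}^TCv$ and $D_{i'i}g(C)=e_i^TCv'$ are both nonzero, and rescale $f$ and $g$ so that both equal $1$. Put $u=e_i-e_{i'}$ and $w=v+v'$. By (9),

$$(u^Ta_k)(w^Tb_k)=a_{ik}\,v'^Tb_k-a_{i'k}\,v^Tb_k ,$$

and at most one of the two products on the right is nonzero. Each of them sums to $1$ over $k$. Hence $u^TCw=0$, while every conforming factorization satisfies

$$\|A^Tu\|\,\|B^Tw\|\ge\sum_k|(u^Ta_k)(w^Tb_k)|\ge2 .$$

Let $G$ be the symmetric matrix that multiplies $C^Tu$ by $\delta$ and fixes its orthogonal complement, which contains $w$. Lemma 6, with $A_0=CG$ and $B_0=G^{-1}$, gives a conforming factorization with

$$\|A^Tu\|\,\|B^Tw\|\le\tau^{-1}\delta\,\|C^Tu\|\,\|w\| .$$

For small $\delta$ this is a contradiction.

Thus $(D_{ii'}f)(D_{i'i}g)\in\mathfrak p$ for all $f,g\in\mathfrak p$. Since $\mathfrak p$ is prime, at least one of $D_{ii'}$ and $D_{i'i}$ preserves it. The relation "$D_{ii'}$ preserves $\mathfrak p$" is also transitive, because the commutator of $D_{ii'}$ and $D_{i'i''}$ is $\pm D_{ii''}$ for distinct indices. We can therefore number the rows so that $D_{ii'}$ preserves $\mathfrak p$ whenever $i\le i'$.

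These operators do not raise degree, so their exponentials also preserve $\mathfrak p$. Hence $f(LC)=0$ for $f\in\mathfrak p$, $C\in Z(H)$, and $L$ upper triangular with positive diagonal. This identity is polynomial in $L$, so it holds for all upper triangular $L$. The argument for columns is the same. □

**Lemma 9** *For some numbering of the variables, $\mathcal C(\mathcal F)$ is the Euclidean closure of a single orbit.*

*Proof.* Lemma 8 applies to $\mathcal C(\mathcal F)$ itself, which is the polynomial image of a vector space. Adopt the resulting numbering, and put $Z=Z(\mathcal C(\mathcal F))$ and $\kappa=\dim Z$. All generic products have the same quadrant ranks, so they lie in one orbit $O\subseteq Z$. Since they are dense in the closed set $\mathcal C(\mathcal F)$, it suffices to prove $O\subseteq\mathcal C(\mathcal F)$.

We use basic facts on the dimension and stratification of semialgebraic sets ([3], Chapters 2 and 9). Quadrant ranks on $Z$ are at most their values on $O$. So $O$ is the complement of a proper algebraic subset of the irreducible set $Z$, and is a manifold of dimension $\kappa$. The set $\mathcal C(\mathcal F)$ also has dimension $\kappa$, so it contains a nonempty open subset of $O$. Sign changes of rows and columns preserve $\mathcal C(\mathcal F)$ and permute the components of $O$ transitively. Hence it contains a nonempty open subset of every component.

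Suppose that some component is not contained in $\mathcal C(\mathcal F)$. It then also has a nonempty open subset outside $\mathcal C(\mathcal F)$. Partition $O$ into finitely many connected semialgebraic analytic manifolds, called cells, on each of which membership in $\mathcal C(\mathcal F)$ and the sign of every minor are constant.

Discard the closures of the cells of dimension below $\kappa-1$ and the frontiers of the cells of dimension $\kappa-1$. The discarded set has codimension at least two, so the component stays connected. Some small ball in $O$ is therefore divided by a cell of dimension $\kappa-1$ into two open halves, one within a cell inside $\mathcal C(\mathcal F)$ and the other within a cell outside it.

Let $H$ be the dividing wall in this ball. It lies in $\mathcal C(\mathcal F)$ by closedness. It is connected and analytic, so its vanishing ideal is prime, and $\dim Z(H)=\kappa-1$.

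Since $O$ is open in $Z$, the set $\mathcal C(\mathcal F)$ coincides near each point of $H$ with a half ball bounded by $H$. If $AB^T\in H$, varying one loading moves the product along a line contained in $\mathcal C(\mathcal F)$. That line must be tangent to $H$. So Lemma 8 applies to $H$, and $Z(H)$ is a union of orbits for a possibly different numbering.

Let $f$ be a minor that vanishes on $H$. It does not change sign on the half ball, so $f(AB^T)$ has a local extremum, of value zero, at any conforming pair with product in $H$. This polynomial is affine in each loading separately, and is therefore harmonic. By the maximum principle it vanishes identically.

Thus every submatrix has the same maximal rank on $H$ as on $\mathcal C(\mathcal F)$. Because the ideal of $H$ is prime, one point of $H$ attains all these ranks. Its orbit in the second numbering contains every generic product. Hence $Z\subseteq Z(H)$, contradicting $\dim Z(H)=\kappa-1$. □

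The last step uses the fact that the $2\times2$ antidiagonal matrix is a limit of LU products without being one. Le, Riccietti and Gribonval [9] use the same fact to detect sets of sparse products that are not closed.

**Lemma 10** *The factors of $\mathcal F$ can be enlarged to form a staircase $\mathcal S$ with $\mathcal C(\mathcal S)=\mathcal C(\mathcal F)$.*

*Proof.* Take the numbering and the orbit $O$ of Lemma 9. Let $\pi$ be the partial permutation matrix in $O$, and write $r=r_{\mathcal F}$. For a quadrant $Q$, the number of $1$'s of $\pi$ in $Q$ is $r(Q)$. Call a nonempty quadrant **flat** if its first row and first column contain no $1$ of $\pi$.

We claim that

$$r(Q)=n_{\mathcal F}(Q)\quad\text{for every flat }Q. \tag{10}$$

Otherwise, by (2), deleting some row or column of $Q$ lowers $r$. Suppose it is row $i$. By flatness this is not the first row of $Q$. Adding row $i$ of $\pi$ to that first row gives a member of $O$ that still has rank $r(Q)$ on $Q$ after row $i$ is deleted. This is a contradiction, and columns are treated in the same way.

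Next, the bounds $\operatorname{rank}C_Q\le r(Q)$ on the flat quadrants imply those on all quadrants. If a nonempty $Q$ is not flat, deleting its first row or its first column lowers $r$ by one, and lowers the rank of any matrix by at most one. The assertion follows by induction on the size of $Q$.

Enlarge the factors as far as possible without changing the number that meet any flat quadrant. Call the result $\mathcal S$ and write $n=n_{\mathcal S}$. By (10) and the preceding paragraph, the generic products of $\mathcal S$ have quadrant ranks $r$, so they lie in $O$. Hence $\mathcal C(\mathcal S)=\mathcal C(\mathcal F)$. By maximality each factor of $\mathcal S$ has the form $[i_k]\times[j_k]$.

If $\mathcal S$ is not a staircase, there are factors $k$ and $l$ with $i_k<i_l$ and $j_k<j_l$. Neither $i_k$ nor $j_k$ can be increased, so there are flat quadrants

$$Q_1=Q(i_k+1,t),\qquad Q_2=Q(s,j_k+1),\qquad s\le i_k,\quad t\le j_k .$$

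Put $Q_0=Q(s,t)$ and $Q_3=Q_1\cap Q_2$. For every $C\in\mathcal C(\mathcal S)$,

$$\operatorname{rank}C_{Q_1}=n(Q_1)\ \text{ and }\ \operatorname{rank}C_{Q_2}=n(Q_2)\quad\text{imply}\quad\operatorname{rank}C_{Q_3}=n(Q_3). \tag{11}$$

Indeed, consider the factors meeting $Q_3$ in a conforming factorization. The first equality makes their $\mathbf X$-loadings linearly independent on the rows of $Q_3$. The second makes their $\mathbf Y$-loadings linearly independent on its columns.

By (10), the hypothesis of (11) holds for $\pi$. Since factor $l$ meets $Q_3$, there is a $1$ of $\pi$ at some $(i',j')\in Q_3$. The number of $1$'s in $Q_1\cup Q_2$ is $n(Q_1)+n(Q_2)-n(Q_3)$, which is the number of factors meeting $Q_1\cup Q_2$. This is less than $n(Q_0)$, because factor $k$ meets $Q_0$ and misses the union.

It follows that $\pi$ has a $1$ at some $(i,j)\in Q_0\setminus(Q_1\cup Q_2)$. Otherwise $Q_0$ would be flat with $r(Q_0)<n(Q_0)$, contrary to (10).

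On rows $i<i'$ and columns $j<j'$, replace the identity submatrix of $\pi$ by

$$\begin{bmatrix}0&1\\1&\delta\end{bmatrix}=\begin{bmatrix}-1/\delta&1\\0&\delta\end{bmatrix}\begin{bmatrix}1&1/\delta\\0&1\end{bmatrix}^T .$$

For $\delta\ne0$ the result lies in $O$, so its limit at $\delta=0$ lies in $\mathcal C(\mathcal S)$. That limit is a partial permutation matrix. It has as many $1$'s as $\pi$ in $Q_1$ and in $Q_2$, and one fewer in $Q_3$. This contradicts (11), so $\mathcal S$ is a staircase. □

## References

[1] J. Agler, J. W. Helton, S. McCullough and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra and its Applications*, 107:101–149, 1988.

[2] F. R. Bach and M. I. Jordan. A probabilistic interpretation of canonical correlation analysis. Technical Report 688, Department of Statistics, University of California, Berkeley, 2005.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

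[4] M. W. Browne. The maximum-likelihood solution in inter-battery factor analysis. *British Journal of Mathematical and Statistical Psychology*, 32:75–86, 1979.

[5] M. Drton, A. Grosdos, I. Portakal and N. Sturma. Algebraic sparse factor analysis. arXiv:2312.14762.

[6] M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications*, 31:2665–2680, 2010.

[7] A. Fink, J. Rajchgot and S. Sullivant. Matrix Schubert varieties and Gaussian conditional independence models. *Journal of Algebraic Combinatorics*, 44:1009–1046, 2016.

[8] W. Fulton. Flags, Schubert polynomials, degeneracy loci, and determinantal formulas. *Duke Mathematical Journal*, 65:381–420, 1992.

[9] Q.-T. Le, E. Riccietti and R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? arXiv:2306.02666, 2023.

[10] E. Miller and B. Sturmfels. *Combinatorial Commutative Algebra*. Springer, 2005.

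[11] J. F. Rubio-Ramírez, D. F. Waggoner and T. Zha. Structural vector autoregressions: theory of identification and algorithms for inference. *Review of Economic Studies*, 77:665–696, 2010.

[12] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38:1665–1685, 2010.

[13] J. A. Wegelin, A. Packer and T. S. Richardson. Latent models for cross-covariance. *Journal of Multivariate Analysis*, 97:79–102, 2006.

[14] J. A. Wegelin and T. S. Richardson. Cross-covariance modelling via DAGs with hidden variables. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2316.
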